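\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\mwo}{\hat{\mu}_{w/o~rep}}
\newcommand{\mw}{\hat{\mu}_{with~rep}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bp}{{\bf p}}
\newcommand{\T}{{\cal T}}
\begin{document}

\title{Exactly when not to replace in affine finite population sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Naiman and Torcaso showed that, for sampling schemes with affine bivariate marginals, not
replacing is at least as accurate as replacing if the two smallest selection probabilities have a
large enough sum. We give a necessary and sufficient condition in closed form, and deduce the best
possible constant in their theorem. We then show that \emph{every} affine scheme drawing $n$
individuals out of $N$ is at least as accurate as sampling with replacement if and only if
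$n>N/2$. In that range the comparison extends from the variance to all exponential moments, and
for smaller $n$ we find the exact factor by which exponential moments can increase. Finally, an
affine scheme never increases the variance by a factor greater than $17/15=1.133\ldots,$ and a
factor exceeding $1.132$ does occur.
\end{abstract}

\noindent
{\bf 1. Introduction.}

When all members of a finite population are equally likely to be drawn, replacing after each draw
can only increase the variance of the sample mean. Hoeffding \cite{H63} proved the same for the
expectation of any convex function, so that exponential tail bounds for independent draws remain
valid without replacement.

With unequal probabilities the sample mean gives way to the Horvitz--Thompson estimator \cite{HT},
and the answer depends on the design. Gabler \cite{G84} expressed the variance comparison as an
eigenvalue condition and gave sufficient conditions for it. The comparison is known to hold for
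Sampford's design \cite{G81}, for conditional Poisson sampling \cite{Q} and for pivotal sampling
\cite{CR}. Exponential inequalities for negatively dependent designs are given in \cite{BC,CG}.
Anari et al.\ \cite[Theorem 4]{AJKPV} identify the comparison of exponential moments with what
they call 1-entropic independence, and show that it holds when the generating polynomial of the
design is log-concave.

Naiman and Torcaso \cite{NT} considered schemes in which the probability of drawing a pair is an
affine function of the sum of its two marginal probabilities. Designs of this kind appear to go
back to Sankaranarayanan \cite{S}, and they are studied as \emph{linear} designs in \cite{BGT}.
They include Midzuno's scheme \cite{M}, for which the variance comparison is classical
\cite{R,C}. The main theorem of \cite{NT} (their Theorem 2) says that in a population of size
$N>3$ not replacing is at least as good as replacing, whatever the population values, if the two
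smallest marginal probabilities satisfy
\begin{equation}
\label{old}
p_{(1)}+p_{(2)}\geq \frac{3N-2}{2N(N-1)}=\frac{1}{N-1}\left(1+\frac{N-2}{2N}\right).
\end{equation}
They also gave examples with sample size 2 in which replacing is better. This leaves open where
the boundary between the two behaviors lies, how the sample size affects it, and how much can be
lost on the wrong side of it. We answer these three questions.

The paper proceeds as follows. Section 2 fixes notation. Section 3 describes the schemes and
reduces many questions about them to schemes with two distinguished individuals. In Section 4 we
find all probability vectors for which the variance comparison holds, and show that the sharp form
of (\ref{old}) has $(N-3)/(2(1+\sqrt{N-1})^2)$ in place of $(N-2)/(2N)$. In Section 5 we show that
affine schemes need no condition at all exactly when $n>N/2$. Section 6 determines the largest
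possible loss in exponential moments and bounds the loss in variance. Section 7 concludes, and one
technical inequality is proved in the Appendix.

\medskip
\noindent
{\bf 2. Preliminaries}

We mostly keep the notation of \cite{NT}. The population is $\{1,\ldots,N\}$ and the sample size
$n$ satisfies $2\leq n<N$. The vector ${\bf x}=(x_1,\ldots,x_N)$ holds the population values, and
$\mu$ is their mean. The draws $I_1,\ldots,I_n$ each have distribution $\bp=(p_1,\ldots,p_N)$,
whose ordered entries are $p_{(1)}\leq\cdots\leq p_{(N)}$. The Horvitz--Thompson estimator is
$$
\hat\mu=\frac1n\sum_{i=1}^n y_{I_i},\qquad\mbox{where } y_u=\frac{x_u}{Np_u}.
$$
Statements involving $\hat\mu$, or the matrix $\Psi_N(\bp)$ below, presuppose that every $p_u$ is
positive, and then ${\bf y}$ ranges over $\mathbb{R}^N$ as ${\bf x}$ does. Within proofs we work
directly with ${\bf y}$, so auxiliary probability vectors may have zero entries.

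Write $\mw$ for the estimator based on independent draws. Write $\mwo$ for the estimator based on
distinct draws for which $\delta_{uv}=P[I_i=u,I_j=v]$ is the same for all $i\neq j$. Then
\begin{equation}
\label{vardiff}
\Var(\mwo)-\Var(\mw)=\frac{n-1}{n}\Cov(y_{I_1},y_{I_2})
=-\frac{n-1}{nN^2}\,{\bf x}\Psi{\bf x}^t,
\end{equation}
where $\Psi=(1-\delta_{uv}/(p_up_v))_{u,v}$. So the variance comparison holds for all ${\bf x}$
exactly when $\Psi$ is positive semidefinite.

\medskip
\noindent
{\bf 3. The Class of Affine Schemes}

Let $\T_{N,n}$ be the polytope of probability vectors with
$p_{(1)}+\cdots+p_{(n)}\geq\frac{n-1}{N-1}$. For $\bp\in\T_{N,2}$ the affine bivariate marginals are
\begin{equation}
\label{delta}
\delta_{uu}=0,\qquad
\delta_{uv}=\frac{1}{N-2}\left(p_u+p_v-\frac1{N-1}\right)\quad(u\neq v).
\end{equation}
We write $\Psi_N(\bp)$ for the resulting matrix $\Psi$, and ${\cal D}_{N,n}(\bp)$ for the set of
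distributions of $(I_1,\ldots,I_n)$ with these bivariate marginals. The only facts we take from
\cite{NT} are the following (their Proposition 3 and Theorems 3 and 4; see also \cite{BGT}).

{\bf Proposition 1.} We have $\T_{N,n}\subseteq\T_{N,2}$. For $\bp\in\T_{N,n}$ the formula
\begin{equation}
\label{design}
P[S=F]=n\binom{N-2}{n-1}^{-1}\left(\sum_{u\in F}p_u-\frac{n-1}{N-1}\right),\qquad |F|=n,
\end{equation}
defines a random set $S$, and listing $S$ in random order gives a member of ${\cal D}_{N,n}(\bp)$.
The polytope $\T_{N,n}$ is the convex hull of the $2N$ points $\bp^{(i,0)}$ and $\bp^{(i,1/n)}$,
$1\leq i\leq N$, where $\bp^{(i,c)}$ has $i$-th entry $c$ and all other entries $(1-c)/(N-1)$.

We call (\ref{design}) the \emph{affine scheme} associated with $\bp$, and put
$$
\pi_i=P[i\in S]=np_i,\quad \pi_{ij}=P[i,j\in S],\quad f=\frac{n}{N-1},\quad r=\frac{n-1}{N-1}.
$$
At $\bp^{(i,0)}$ the scheme is simple random sampling conditioned to omit $i$, and at
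$\bp^{(i,1/n)}$ it is simple random sampling conditioned to include $i$. A \emph{two-point} vector
is a convex combination of two of these $2N$ points. Part (a) of the next result is the usual
extreme point argument for moment problems, as in \cite{H55}.

{\bf Proposition 2.} (a) Given ${\bf z}\in\mathbb{R}^N$, every $\bp\in\T_{N,n}$ is a convex
combination of two-point vectors $\bp'$ satisfying $\bp'\cdot{\bf z}=\bp\cdot{\bf z}$.

(b) For a two-point vector $\bp$ there are individuals $i\neq j$ such that, given $S\cap\{i,j\}$,
the rest of $S$ is a simple random sample from the other $N-2$ individuals. Moreover, either
$\pi_{ij}\leq\pi_i\pi_j$, or for some $t\in(0,1)$
\begin{equation}
\label{linked}
\bp=(1-t)\bp^{(i,0)}+t\bp^{(j,1/n)},\qquad \pi_i=\pi_{ij}=tr,\qquad \pi_j=f+t(1-f).
\end{equation}

{\bf Proof.} (a) Consider the nonnegative weights on the $2N$ points that sum to 1 and give the
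prescribed inner product with ${\bf z}$. They form a polytope cut out of the orthant by two linear
equations, so its extreme points have at most two nonzero coordinates.

(b) Choose $i\neq j$ to include the indices of both points. The scheme is invariant under
permutations of the other individuals, which gives the first claim. For a mixture of $\bp^{(i,0)}$
and $\bp^{(j,0)}$ we have $\pi_{ij}=0$. For a mixture of $\bp^{(i,1/n)}$ and $\bp^{(j,1/n)}$ we have
$\pi_{ij}=\pi_i+\pi_j-1\leq\pi_i\pi_j$. For a mixture of $\bp^{(i,0)}$ and $\bp^{(i,1/n)}$ we have
$\pi_{ij}=r\pi_i$ and $\pi_j\geq r$. What remains is (\ref{linked}). $~~\Box$

\medskip
\noindent
{\bf 4. Main results}

It is convenient to change coordinates. Put
$$
m=N-2,\qquad a_u=2(N-1)p_u-1.
$$
Then $\sum_u a_u=m$, and $\delta_{uv}=(a_u+a_v)/(2m(N-1))$ for $u\neq v$. Membership in $\T_{N,2}$
means that $a_u+a_v\geq0$ for $u\neq v$. So if one $a_u$ is negative, all the others are positive.

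{\bf Lemma 1.} For $\bp\in\T_{N,2}$ and ${\bf y}\in\mathbb{R}^N$, let
$H({\bf y})=\frac1m(\sum_u y_u)^2-\sum_u a_uy_u^2$. Then
\begin{equation}
\label{cov}
\Cov(y_{I_1},y_{I_2})=\frac{H({\bf y})}{m(N-1)}-\Big(\sum_u (p_u-1/m)y_u\Big)^2 .
\end{equation}

{\bf Proof.} Let $c=\frac1m\sum_u y_u$ and $w_u=y_u-c$, so that $\sum_u w_u=-2c$. Then
\begin{eqnarray*}
m(N-1)E[w_{I_1}w_{I_2}]&=&\Big(\sum_u w_u\Big)\Big(\sum_u a_uw_u\Big)-\sum_u a_uw_u^2\\
&=&mc^2-\sum_u a_u(w_u+c)^2=H({\bf y}).
\end{eqnarray*}
Also $E[w_{I_1}]=\sum_u(p_u-1/m)y_u$, and subtracting $c$ does not affect the covariance. $~~\Box$

{\bf Theorem 1.} Let $N\geq3$ and $\bp\in\T_{N,2}$. If $p_{(1)}\geq\frac1{2(N-1)}$, then
$\Psi_N(\bp)$ is positive semidefinite. If $p_{(1)}<\frac1{2(N-1)}$, then $\Psi_N(\bp)$ is positive
semidefinite if and only if
\begin{equation}
\label{criterion}
\sum_{u=1}^N\frac{1}{2(N-1)p_u-1}\leq N-2.
\end{equation}

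The first case is that of Midzuno's scheme with $n=2$, and is included for completeness.

{\bf Proof.} By (\ref{vardiff}) we must decide whether the covariance (\ref{cov}) is nonpositive for
all ${\bf y}$. We are free to add a constant to all entries of ${\bf y}$. If every $a_u\geq0$, we
arrange that $\sum_u y_u=0$, and then $H({\bf y})\leq0$.

Otherwise, relabel so that $a_1=-\eps<0$, and put $R=\sum_{u\geq2}1/a_u$. Condition
(\ref{criterion}) reads $R\leq m+1/\eps$. Suppose that it holds. Adding a constant, we arrange
that $\sum_u y_u=-m\eps y_1$, so that $\sum_{u\geq2}y_u=-(1+m\eps)y_1$. The Cauchy--Schwarz
inequality gives $\sum_{u\geq2}a_uy_u^2\geq(1+m\eps)^2y_1^2/R$, and therefore
$$
H({\bf y})\leq\eps(1+m\eps)y_1^2\left(1-\frac{m+1/\eps}{R}\right)\leq0.
$$

Now suppose that $R>m+1/\eps$. Take $y_u=1/a_u$ for $u\geq2$. Since $p_1<1/m$, we can choose $y_1$
to make the last term of (\ref{cov}) vanish. Applying the Cauchy--Schwarz inequality to
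$R=(y_1+R)-y_1$, we get
$$
H({\bf y})=\frac{(y_1+R)^2}{m}+\eps y_1^2-R\geq\frac{R^2}{m+1/\eps}-R>0.
$$
So the covariance is positive for this ${\bf y}$. $~~\Box$

The proof gives an explicit population for which replacing is better whenever one exists. To find
the best constant in (\ref{old}), we evaluate the criterion on a two-parameter family.

{\bf Lemma 2.} For $0<\eps<1$ let $b_0(\eps)=\eps(m+\eps)/(1+m\eps)$. Then $\eps\leq b_0(\eps)<1$.
If $\eps\leq b<1$ and $c=\eps+m(1-b)$, then ${\bf a}=(-\eps,b,\ldots,b,c)$ corresponds to a vector
$\bp\in\T_{N,2}$ with positive entries, and (\ref{criterion}) holds if and only if $b\geq b_0(\eps)$.

{\bf Proof.} The first claim follows from
\begin{equation}
\label{b0}
b_0(\eps)-\eps=\frac{(m-1)\eps(1-\eps)}{1+m\eps},\qquad 1-b_0(\eps)=\frac{1-\eps^2}{1+m\eps}.
\end{equation}
The entries of ${\bf a}$ exceed $-1$, sum to $m$, and have nonnegative pairwise sums. Finally,
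$$
\sum_u\frac1{a_u}-m=m(1-b)\left(\frac1b-\frac1{c\eps}\right),
\qquad c\eps-b=(1+m\eps)(b_0(\eps)-b).~~~\Box
$$

{\bf Theorem 2.} If $N\geq3$ and
\begin{equation}
\label{new}
p_{(1)}+p_{(2)}\geq\tau_N:=\frac1{N-1}\left(1+\frac{N-3}{2(1+\sqrt{N-1})^2}\right),
\end{equation}
then $\Psi_N(\bp)$ is positive semidefinite. The constant is best possible: every number in
$[\frac1{N-1},\tau_N)$ is the value of $p_{(1)}+p_{(2)}$ for some $\bp$ such that $\Psi_N(\bp)$ has a
negative eigenvalue.

{\bf Proof.} Let $\sigma=(m-1)/(1+\sqrt{m+1})^2$, so that (\ref{new}) says $a_u+a_v\geq\sigma$ for
all $u\neq v$. For $0<\eps<1$ we have
$$
\frac{1+m\eps}{\eps(1-\eps)}=\frac1\eps+\frac{m+1}{1-\eps}\geq(1+\sqrt{m+1})^2,
$$
with equality at $\eps_*=1/(1+\sqrt{m+1})$. By (\ref{b0}), $b_0(\eps)\leq\eps+\sigma$, with
equality at $\eps_*$.

Assume (\ref{new}). By Theorem 1 we may suppose that $a_1=-\eps$ with $0<\eps<1$. Then
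$a_u\geq\eps+\sigma\geq b_0=b_0(\eps)$ for $u\geq2$, and these entries sum to $m+\eps$. Hence
$(a_2,\ldots,a_N)$ is a convex combination of the permutations of $(b_0,\ldots,b_0,\eps+m(1-b_0))$.
At each of these points the convex function $\sum_{u\geq2}1/a_u$ is at most $m+1/\eps$, by Lemma 2.
So (\ref{criterion}) holds.

For sharpness, take the vector of Lemma 2 with $\eps=\eps_*$ and $\eps_*\leq b<\eps_*+\sigma$. It
violates (\ref{criterion}). As $c>c\eps>b$, the sum of its two smallest entries is $b-\eps_*$, which
is an arbitrary number in $[0,\sigma)$. $~~\Box$

{\bf Corollary 1.} Under any distribution in ${\cal D}_{N,n}(\bp)$, the inequality
$\Var(\mwo)\leq\Var(\mw)$ holds for all ${\bf x}$ if and only if $p_{(1)}\geq\frac1{2(N-1)}$ or
(\ref{criterion}) holds. In particular, (\ref{new}) is sufficient.

The threshold $\tau_N$ is strictly below that of (\ref{old}) for every $N$. For $N=5$, where the
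marginals (\ref{delta}) exist as soon as $p_{(1)}+p_{(2)}\geq .25$, it is $5/18\approx.278$ in place
of $.325$. For $N=3$ we recover Theorem 1 of \cite{NT}.

\medskip
\noindent
{\bf 5. The Role of the Sample Size}

The matrix $\Psi_N(\bp)$ does not involve $n$, but the polytope $\T_{N,n}$ on which the affine
scheme exists shrinks as $n$ grows. We now find when it no longer contains a counterexample.

{\bf Theorem 3.} The matrix $\Psi_N(\bp)$ is positive semidefinite for every $\bp\in\T_{N,n}$ if
and only if $n>N/2$. When $n\leq N/2$, it is positive semidefinite for all $\bp\in\T_{N,n}$ with
\begin{equation}
\label{pmin}
p_{(1)}\geq\frac{N-2n+1}{2(N-1)(N-n-1)},
\end{equation}
and each smaller positive value of $p_{(1)}$ occurs for some $\bp\in\T_{N,n}$ for which it is not.

{\bf Proof.} Fix $0<\eps<1$. We claim that (\ref{criterion}) holds for all $\bp\in\T_{N,n}$ with
$a_1=-\eps$ if and only if
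\begin{equation}
\label{epscond}
(N-n-1)\eps\leq n-2.
\end{equation}
Apply Proposition 2(a) with ${\bf z}=(1,0,\ldots,0)$. As $R=\sum_{u\geq2}1/a_u$ is convex, it is
enough to test $R\leq m+1/\eps$ at the two-point vectors with $a_1=-\eps$. Among the $2N$ points
only $\bp^{(1,0)}$ has $a_1<0$, so it must be one of the two. There are three possibilities for
the other.
\begin{itemize}
\item For $\bp^{(j,0)}$ with $j\neq1$, we get $a_j=\eps$ and $a_u=1$ for $u\neq1,j$. Here
$R=m+1/\eps$.
\item For $\bp^{(1,1/n)}$, we get $a_2=\cdots=a_N$. This point is the average over $j$ of the
preceding ones, so $R\leq m+1/\eps$.
\item For $\bp^{(j,1/n)}$ with $j\neq1$, we get a permutation of the vector in Lemma 2, with
$1-b=(1-\eps)/(n-1)$. By (\ref{b0}), $b\geq b_0(\eps)$ means $1+m\eps\leq(n-1)(1+\eps)$, which is
(\ref{epscond}).
\end{itemize}
This proves the claim. Condition (\ref{epscond}) holds for all $\eps\in(0,1)$ exactly when
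$2n\geq N+1$. Otherwise, substituting $\eps=1-2(N-1)p_{(1)}$ turns it into (\ref{pmin}). Theorem 1
completes the proof. $~~\Box$

\medskip
\noindent
{\bf 6. The Cost of Not Replacing}

In this section $\mwo$ refers to the affine scheme (\ref{design}), and $\bp$ is an arbitrary member
of $\T_{N,n}$. We begin with exponential moments. Define
\begin{equation}
\label{Kdef}
K_{N,n}=\sup_{s\geq0}\frac{1+s+s^2/(4f)}{(1+s/n)^n}.
\end{equation}
For $s>0$ the derivative of this ratio has the sign of $2(N+1-2n)-(N-1)(n-2)s/n$. Consequently
$$
K_{N,n}=\left\{\begin{array}{ll}
1&\mbox{ if } n>N/2,\\[6pt]
\displaystyle\frac{N-n-1}{n-2}\left(\frac{(n-2)(N-1)}{n(N-1)-4(n-1)}\right)^{n-1}
&\mbox{ if } 3\leq n\leq N/2,\\[12pt]
(N-1)/2&\mbox{ if } n=2.
\end{array}\right.
$$
For instance, $K_{6,3}=50/49$ and $K_{100,10}\approx2.08$.

{\bf Lemma 3.} Let $\pi_i,\pi_j$ be as in (\ref{linked}), let $h_i,h_j>-1$, and put
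$s=\pi_ih_i+\pi_jh_j$. Then
$$
1+s+\pi_ih_ih_j\leq K_{N,n}(1+s/n)^n.
$$

{\bf Proof.} See Appendix.

{\bf Theorem 4.} For all $\bp\in\T_{N,n}$, all ${\bf x}$ and all real $\zeta$,
$$
E\exp(\zeta\mwo)\leq K_{N,n}\,E\exp(\zeta\mw).
$$
For every $N$ and $n$, no smaller constant has this property. In particular, the inequality holds
with constant 1 on all of $\T_{N,n}$ if and only if $n>N/2$.

{\bf Proof.} With $z_u=\exp(\zeta y_u/n)$, we have to show that
$$
G:=E\prod_{u\in S}z_u\leq K_{N,n}(\bp\cdot{\bf z})^n
$$
for every positive vector ${\bf z}$. By (\ref{design}), $G$ is an affine function of $\bp$. So by
Proposition 2(a) we may assume that $\bp$ is a two-point vector, with $i,j$ as in
Proposition 2(b).

Maclaurin's inequality says that the expected product of a simple random sample of $\ell$ numbers
from a positive list is at most the $\ell$-th power of the mean of the list. Hence replacing the
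$z_u$, $u\neq i,j$, by their average does not decrease $G$, and it leaves $\bp\cdot{\bf z}$
unchanged. By homogeneity we take this average to be 1. Writing $z_i=1+h_i$, $z_j=1+h_j$ and
$s=\pi_ih_i+\pi_jh_j>-2$, we have
$$
G=1+s+\pi_{ij}h_ih_j,\qquad \bp\cdot{\bf z}=1+s/n.
$$
If $\pi_{ij}\leq\pi_i\pi_j$, then $\pi_{ij}h_ih_j\leq\max\{0,\pi_ih_i\pi_jh_j\}\leq s^2/4$. So
$G\leq(1+s/2)^2\leq(1+s/n)^n$ by the arithmetic--geometric mean inequality. Otherwise
(\ref{linked}) holds and Lemma 3 applies.

For sharpness, fix $s\geq0$, take $\bp$ as in (\ref{linked}), and choose $\pi_ih_i=\pi_jh_j=s/2$.
Then $G=1+s+s^2/(4\pi_j)$, and $\pi_j\to f$ as $t\to0$. $~~\Box$

Markov's inequality now transfers every Chernoff bound for independent draws.

{\bf Corollary 2.} For every affine scheme and every $d>0$,
$$
P[\mwo-\mu\geq d]\leq K_{N,n}\inf_{\zeta>0}\Big(\sum_u p_ue^{\zeta(y_u-\mu-d)}\Big)^n .
$$

{\bf Remark 1.} For $n\leq N-2$ the schemes (\ref{linked}) have $\pi_{ij}>\pi_i\pi_j$, so results on
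negatively dependent designs do not cover them. Nor is their generating polynomial log-concave,
since that would force the possible samples to be the bases of a matroid \cite{BH}, whereas here
$j$ cannot be exchanged out of a sample containing $i$.

{\bf Remark 2.} Even for $n>N/2$, the comparison does not extend to all convex functions. In
(\ref{linked}) take $y_i=n$, $y_j=1$ and all other $y_u=0$. Then $E\max\{n\hat\mu-n,0\}$ equals $tr$
without replacement, and only $tr^2+O(t^2)$ with replacement, as $t\to0$.

Although $K_{N,n}$ is unbounded, the loss in variance is always small. Let $\rho_{N,n}$ be the
supremum of $\Var(\mwo)/\Var(\mw)$ over all $\bp\in\T_{N,n}$ and all ${\bf x}$ for which the
denominator is positive.

{\bf Theorem 5.} For $2\leq n<N$,
$$
\rho_{N,n}\leq1+\min\left\{\frac2{15},\ \sqrt{\frac{n-1}{N-1}}\right\}.
$$
Moreover $\rho_{N,n}-1\sim\sqrt{(n-1)/(N-1)}$ as $n/N\to0$, and $\rho_{8,2}>1.132$.

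{\bf Proof.} Let $0<\theta\leq1$. The bound $\rho_{N,n}\leq1+\theta$ says that
$$
E\Big(\sum_{u\in S}y_u\Big)^2\leq(1+\theta)\,n\sum_u p_uy_u^2\quad\mbox{ whenever }
\bp\cdot{\bf y}=0.
$$
Both sides are affine in $\bp$. By Proposition 2 it is therefore enough to prove
$V\leq(1+\theta)W$ for two-point vectors and all ${\bf y}$, where $V=\Var(\sum_{u\in S}y_u)$ and
$W=n\Var(y_{I_1})$.

Write ${\bf y}={\bf y}'+{\bf y}''$, where ${\bf y}'$ is constant off $\{i,j\}$, and ${\bf y}''$
vanishes on $\{i,j\}$ and sums to zero. The part ${\bf y}''$ adds exactly $n\sum_u p_u(y''_u)^2$ to
$W$. It adds at most this much to $V$, by conditioning on $S\cap\{i,j\}$ and using the classical
comparison for simple random sampling. So we may discard ${\bf y}''$ and, subtracting a constant,
assume that $y_u=0$ for $u\neq i,j$. With $\kappa=1-(1+\theta)/n\geq0$ we then have
\begin{equation}
\label{binary}
(1+\theta)W-V=\theta\pi_iy_i^2+\theta\pi_jy_j^2-2\pi_{ij}y_iy_j+\kappa(\pi_iy_i+\pi_jy_j)^2.
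\end{equation}
If $\pi_{ij}\leq\pi_i\pi_j$, this is nonnegative already at $\theta=0$, where $\kappa\geq1/2$. In
case (\ref{linked}) the quadratic form (\ref{binary}) has positive diagonal entries and determinant
$\pi_i\pi_jD$, where
$$
D=\theta^2-\frac{\pi_i}{\pi_j}+\kappa\{(2+\theta)\pi_i+\theta\pi_j\}.
$$
Thus $\rho_{N,n}\leq1+\theta$ if and only if $D\geq0$ for all $t\in(0,1)$.

Since $\pi_j\geq t$ we have $\pi_i/\pi_j\leq r$, so $D\geq0$ when $\theta=\sqrt r$. In the other
direction, let $r\to0$ and take $t=r^{3/4}$ and $\theta=c\sqrt r$ with $0<c<1$ fixed. As $f\leq2r$,
we get $\pi_j\sim t$ and $D=(c^2-1+o(1))r<0$. This proves the asymptotic statement.

Next take $\theta=2/15$. Put $\nu=(n-1)/n\geq1/2$, $w=\sqrt{tf}$ and $X=\nu w$. Then
$\pi_i=\nu w^2$, $\pi_j=t+f-tf\geq w(2-w)$ and $\kappa\geq(1-\theta)\nu$. Therefore
$$
D\geq\theta^2-\frac{X}{2-w}+(1-\theta)\{(2+\theta)X^2+\theta X(2-w)\}.
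$$
For fixed $X$ the right side decreases in $w$, and $w\leq\min\{1,2X\}$. If $X\geq1/2$, replacing $w$
by 1 gives $D\geq X\{(1-\theta)(1+3\theta/2)-1\}=X/25$. If $X<1/2$, replacing $w$ by $\xi=2X<1$ gives
$$
450(2-\xi)D\geq16-129\xi+312\xi^2-182\xi^3
=\frac{(11\xi-3)^2(2340-2002\xi)+759\xi+236}{1331},
$$
which is positive. The bound on $\rho_{8,2}$ comes from the following example. $~~\Box$

{\bf Example.} Let $N=8$, $n=2$ and
$$
\bp=(1,6,6,6,6,6,6,12)/49,\qquad {\bf x}=(7,0,0,0,0,0,0,16).
$$
This is (\ref{linked}) with $t=2/7$, so $\pi_1=\pi_{18}=2/49$ and $\pi_8=24/49$. The sum in
(\ref{criterion}) is $7+7/17>6$. The vector ${\bf y}$ is a multiple of $(21,0,\ldots,0,4)$, for which
$V=59454/2401$ and $W=52512/2401$. Hence
$$
\frac{\Var(\mwo)}{\Var(\mw)}=\frac{9909}{8752}\approx1.1322,
$$
to be compared with the upper bound $17/15\approx1.1333$.

\medskip
\noindent
{\bf 7. Conclusions.}

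For affine bivariate marginals, whether not replacing is at least as good for every population is
decided by $p_{(1)}$ and the single sum (\ref{criterion}). Counterexamples among affine schemes
exist exactly when at most half of the population is sampled. They can all be traced to the schemes
(\ref{linked}), in which one individual appears only in the company of another. Even these increase
the variance by at most two parts in fifteen.

Theorem 4 settles the worst case for exponential moments. For $3\leq n\leq N/2$ we have not
determined the individual vectors $\bp$ for which that comparison holds with constant 1, and an
analogue of Theorem 1 for this question would be of interest.

\newpage
\begin{center}{\bf Appendix.}\end{center}

{\bf Proof of Lemma 3.} Write $K=K_{N,n}\geq1$, $k=n-1$, $L=1+s/n>0$ and $G=1+s+\pi_ih_ih_j$. If
$h_ih_j\leq0$, then $G\leq1+s\leq L^n$. If $h_i,h_j>0$, then
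$\pi_ih_ih_j\leq s^2/(4\pi_j)\leq s^2/(4f)$, and (\ref{Kdef}) applies.

It remains to treat $h_j=-\alpha$, $h_i=-\beta$ with $\alpha,\beta\in(0,1)$. Put
$$
\theta=\frac{r\alpha}{(1-f)\alpha+r}\in(0,\alpha],\qquad \lambda=1-\theta .
$$
We have $-s-f\alpha=t\{(1-f)\alpha+r\beta\}\geq t\beta\{(1-f)\alpha+r\}$, so
$\pi_ih_ih_j=tr\alpha\beta\leq\theta(-s-f\alpha)$. Thus
\begin{equation}
\label{line}
G\leq1+\lambda s-g\theta^2,\qquad\mbox{where } g=\frac{f\alpha}{\theta}=f+\frac nk(1-f)\alpha.
\end{equation}

Let $\gamma=1-1/k\in[0,1)$, and for $v<1$ define
$$
\varphi(v)=\frac nk\int_0^1(1-w)(1-wv)^{-\gamma}\,dw .
$$
Taylor's formula gives
\begin{equation}
\label{taylor}
k(1-v)^{n/k}=n(1-v)-1+v^2\varphi(v).
\end{equation}
The function $\varphi$ is nondecreasing and convex, with $\varphi(0)=f_0:=n/(2k)=1-\gamma/2$, and
(\ref{taylor}) shows that $\varphi(v)\to1$ as $v\to1$. By (\ref{line}) and (\ref{taylor}),
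$$
G\leq n\lambda L-k\lambda^{n/k}+\theta^2(\varphi(\theta)-g).
$$
The arithmetic--geometric mean inequality gives $n\lambda L\leq KL^n+k\lambda^{n/k}K^{-1/k}$. So it
suffices to prove
\begin{equation}
\label{goal}
\theta^2(\varphi(\theta)-g)\leq k\lambda^{n/k}(1-K^{-1/k}).
\end{equation}

{\bf Case 1.} $n>N/2$. Here $f_0\leq f\leq1$, and convexity gives
$$
\varphi(\theta)\leq f_0+(1-f_0)\theta\leq f+(1-f)\theta\leq g.
$$
So (\ref{goal}) holds.

{\bf Case 2.} $n\leq N/2$. Here $f<f_0$ and $1-f\geq r$. The latter gives $1/\theta\geq1+1/\alpha$,
that is, $\theta/\lambda\leq\alpha$.

We first bound the right side of (\ref{goal}) from below. Put $\eta=-\theta/\lambda$, so that
$1-\eta=1/\lambda$. For every $s'>-n$ we have
$$
1+(1-\eta)s'-f\eta^2\leq K(1+s'/n)^n.
$$
Indeed, the left side is at most $1+s'+s'^2/(4f)$ when $s'\geq0$, and at most $1+s'$ when $s'<0$.
Choose $s'$ so that $1+s'/n=(\lambda K)^{-1/k}$, and use (\ref{taylor}) with $v=\eta$. The
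inequality becomes $\eta^2(\varphi(\eta)-f)\leq k\lambda^{-n/k}(1-K^{-1/k})$. Multiplying by
$\lambda^{2n/k}$, we obtain
\begin{equation}
\label{reflect}
\theta^2\lambda^{2/k}(\varphi(\eta)-f)\leq k\lambda^{n/k}(1-K^{-1/k}).
\end{equation}

Next, for $0\leq w\leq1$, Bernoulli's inequality gives
$$
(1-w\theta)^{-\gamma}\leq(1+w\theta/\lambda)^{\gamma}\leq1+\gamma w\alpha,\qquad
(1-w\eta)^{-\gamma}\geq1-\gamma w\alpha .
$$
Integrating against $1-w$, we find that
$$
\varphi(\theta)-\varphi(\eta)\leq\frac nk\cdot\frac{\gamma\alpha}{3}\leq\frac nk(1-f_0)\alpha .
$$
Also $0\leq1-\lambda^{2/k}\leq1-\lambda^{n/k}\leq n\alpha/k$ and $\varphi(\eta)\leq f_0$, so
$$
(1-\lambda^{2/k})(\varphi(\eta)-f)\leq\frac nk(f_0-f)\alpha .
$$
The right sides of the last two displays add up to $g-f$. Adding them therefore gives
$\varphi(\theta)-g\leq\lambda^{2/k}(\varphi(\eta)-f)$, and (\ref{goal}) follows from
(\ref{reflect}). $~~\Box$

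\end{document}
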